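\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{On the optimal interlacing shift for Jordan-Kronecker products of symmetric and skew-symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B$ be real $n$-by-$n$ matrices, both symmetric or both skew-symmetric. Kalantarova and Tun\c{c}el proved that the odd eigenvalues of $A\otimes B+B\otimes A$ interlace the even ones if $A$ or $B$ has rank at most two. We find the sharp form of their theorem for every rank. If $A$ or $B$ has rank $r$, interlacing holds after the indices are shifted by $\lfloor (r-1)^2/4\rfloor$. In both classes and for every possible $r$, this shift is optimal once $n\ge r(r+1)$. In fact, the $\lfloor (r-1)^2/4\rfloor$ largest eigenvalues can all be odd. We also extend unshifted interlacing to a family of symmetric matrices of arbitrary rank, and we construct positive definite pairs that require a shift of order at least $n^2/\log n$.
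\end{abstract}
\end{frontmatter}

\section{Introduction}
A symmetric matrix that commutes with an involution has two spectra, one on each eigenspace of the involution. This work determines how far apart the two spectra can be for the \emph{Jordan-Kronecker product} $A\otimes B+B\otimes A$, which appears in semidefinite optimization and in generalized Lyapunov equations \cite{TW,CT}.

We write $\bS^n$ and $\bK^n$ for the spaces of real symmetric and real skew-symmetric matrices of order $n$, with the Frobenius inner product. A \emph{pair} means $A,B\in\bS^n$ or $A,B\in\bK^n$. The Jordan-Kronecker product of a pair is symmetric and commutes with the involution $T$ defined by $T(x\otimes y)=y\otimes x$. Its eigenvalues on $\ker(T-I)$ are called \emph{even}, and those on $\ker(T+I)$ are called \emph{odd}. We list them, respectively, as
\[
\lambda_1\ge\dots\ge\lambda_s,\qquad \beta_1\ge\dots\ge\beta_t,\qquad s:=\tbinom{n+1}{2},\quad t:=\tbinom n2 .
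\]
They are the eigenvalues of the restrictions to $\bS^n$ and $\bK^n$ of the quadratic form $2q$, where
\[
q(X):=\tr(X^\top AXB^\top).
\]
We set $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and write $\ii$ for the imaginary unit.

The number of positive eigenvalues of a form or Hermitian matrix $\Phi$ is denoted by $\nu_+(\Phi)$, and the restriction of $\Phi$ to a subspace $\mathcal Y$ by $\Phi|\mathcal Y$. Besides Cauchy's interlacing theorem and Haynsworth's inertia formula for Schur complements \cite{HJ}, we use two standard facts.
\begin{itemize}
\item[(F1)] If $\Phi_1$ is nondegenerate on the radical $\mathcal R$ of $\Phi_0$, then for small $\varepsilon>0$ the form $\Phi_0+\varepsilon\Phi_1$ is nondegenerate and has $\nu_+(\Phi_0)+\nu_+(\Phi_1|\mathcal R)$ positive eigenvalues.
\item[(F2)] If $Q$ is invertible, self-adjoint and nondegenerate on $\mathcal Y$, then $Q^{-1}$ is nondegenerate on $\mathcal Y^\perp$, and $\nu_+(Q^{-1}|\mathcal Y^\perp)=\nu_+(Q)-\nu_+(Q|\mathcal Y)$.
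\end{itemize}
For (F1), the Schur complement on $\mathcal R$ is $\varepsilon\Phi_1|\mathcal R+O(\varepsilon^2)$. For (F2), $Q^{-1}\mathcal Y^\perp$ is the $Q$-orthogonal complement of $\mathcal Y$.

Section 2 begins with earlier work, a summary of our results in Table~\ref{tab}, and a reduction to matrices of order $\rank(B)$. Section 2.1 contains the affirmative results. Section 2.2, the main part of the paper, shows that the shift is optimal and then treats positive definite pairs. Section 3 lists the questions that remain.

\section{Main Results}
Tun\c{c}el and Wolkowicz \cite{TW} conjectured several interlacing relations between the even and odd spectra of symmetric pairs. Kalantarova and Tun\c{c}el \cite[Theorem 4]{KT} proved that $\lambda_i\ge\beta_i\ge\lambda_{n+i}$ for all $i$ whenever one matrix of a pair has rank at most two. For $n\ge4$ and ranks at least three, they found symmetric pairs with an odd extreme eigenvalue \cite[Proposition 12]{KT}, and they gave a skew-symmetric example of order six.

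Related work on Lyapunov operators asks whether an extreme singular vector can be chosen symmetric \cite{BN,CT}. For the largest singular value, Kressner and Vandereycken \cite{KV} recently gave counterexamples in every order $n\ge7$. These results concern the ends of the spectrum. We know of no earlier work that determines how much interlacing survives beyond rank two. We measure this as follows.

\begin{definition}
Let $d\ge0$ be an integer. A pair \emph{interlaces with shift $d$} if
\begin{equation}\label{eq:shift}
\lambda_i\ge\beta_{i+d}\quad\text{and}\quad\beta_i\ge\lambda_{n+i+d}\qquad\text{for }1\le i\le t-d .
\end{equation}
\end{definition}

Shift $0$ is the interlacing property of \cite{KT}. Our main result, Theorems~\ref{thm:upper} and \ref{thm:sharp} together, is that the optimal shift for rank $r$ is
\[
d(r):=\left\lfloor\frac{(r-1)^2}{4}\right\rfloor .
\]
For $r=1,\dots,7$ this equals $0,0,1,2,4,6,9$. The first two values give \cite[Theorem 4]{KT}.

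\begin{table}[ht]
\centering\small
\begin{tabular}{p{5.3cm}|p{3.3cm}|l}
\hline
\textbf{Class of pairs}&\textbf{Least shift valid for the whole class}&\textbf{Source}\\
\hline\hline
$\rank(B)\le2$&$0$&\cite{KT}\\
\hline
Symmetric; nonzero eigenvalues of $B$ equal, with at most one exception&$0$&Prop.~\ref{prop:zero}\\
\hline
Symmetric; $\rank(B)=r$&$d(r)$&Thms.~\ref{thm:upper}, \ref{thm:sharp}\\
\hline
Skew-symmetric; $\rank(B)=r$&$d(r)$&Thms.~\ref{thm:upper}, \ref{thm:sharp}\\
\hline
Positive definite, of large order $n$&between $cn^2/\log n$ and $d(n)$&Thms.~\ref{thm:upper}, \ref{thm:pd}\\
\hline
\end{tabular}
\caption{Optimal shifts. In the first four rows $n$ is unrestricted.}
\label{tab}
\end{table}

We treat the two classes together. Put $\kappa:=1$, $\F:=\R$ in the symmetric case and $\kappa:=2$, $\F:=\mathbb C$ in the skew-symmetric case. For $r=\kappa h$ and $1\le j\le h$, let
\[
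z_j:=e_j\quad(\kappa=1),\qquad z_j:=e_{2j-1}+\ii e_{2j}\quad(\kappa=2).
\]
The map $X\mapsto(Xz_1,\dots,Xz_h)$ is a real isometry of $\R^{m\times r}$ onto $(\F^m)^h$. Let $\xi_{[i]}$ denote the $i$th group of $\kappa$ consecutive coordinates of $\xi\in\F^r$. Then $\|(Xz_j)_{[i]}\|$ is the norm of the $(i,j)$ block of $X$, so
\begin{equation}\label{eq:blocks}
\|(Xz_j)_{[i]}\|=\|(Xz_i)_{[j]}\|\qquad\text{for }X\in\bS^r\cup\bK^r .
\end{equation}

\begin{definition}
A \emph{column form} is a quadratic form on $\R^{r\times r}$ of the type
\[
\Phi(X)=\sum_{j=1}^h(Xz_j)^*M_j(Xz_j),
\]
with Hermitian $M_j\in\F^{r\times r}$. A form on $\R^{r\times r}$ is \emph{regular} if it is nondegenerate on $\bS^r$ and on $\bK^r$.
\end{definition}

\begin{remark}\label{rmk:normal}
Exchanging $A$ and $B$, or conjugating both by an orthogonal matrix, changes neither spectrum. So if $\rank(B)=r$, we may assume
\[
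B=\Diag(b_1,\dots,b_h)\oplus0\quad(\kappa=1),\qquad B=b_1J\oplus\dots\oplus b_hJ\oplus0\quad(\kappa=2).
\]
Put $H:=A$ if $\kappa=1$ and $H:=-\ii A$ if $\kappa=2$. Then $H$ is Hermitian and, with $z_j$ padded by zeros, $q(X)=\sum_jb_j(Xz_j)^*H(Xz_j)$. We partition $A$ and $H$ so that $A_{11}$ and $H_{11}$ have order $r$.
\end{remark}

\begin{lemma}\label{lem:reduce}
In the setting of Remark~\ref{rmk:normal}, suppose that every $I-b_jH_{22}$ is invertible. Define the \emph{reduced form} $\Phi$ as the column form with
\begin{equation}\label{eq:reduced}
M_j=b_jH_{11}-\tfrac12I+b_j^2H_{12}(I-b_jH_{22})^{-1}H_{21},
\end{equation}
and let $k_0:=\kappa\sum_j\nu_+(b_jH_{22}-I)$. Exactly $\nu_+(\Phi|\bS^r)+k_0$ even eigenvalues and $\nu_+(\Phi|\bK^r)+k_0$ odd eigenvalues exceed $1$. Moreover, $\Phi$ is regular if and only if $1$ belongs to neither spectrum.
\end{lemma}
\begin{proof}
For $X=\left[\begin{smallmatrix}X_1&\pm Y^\top\\Y&X_2\end{smallmatrix}\right]$ in $\bS^n$ or $\bK^n$, the form $q(X)-\frac12\|X\|^2$ equals
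\[
\sum_{j=1}^h\begin{bmatrix}X_1z_j\\Yz_j\end{bmatrix}^*
\begin{bmatrix}b_jH_{11}-\frac12I&b_jH_{12}\\b_jH_{21}&b_jH_{22}-I\end{bmatrix}
\begin{bmatrix}X_1z_j\\Yz_j\end{bmatrix}-\tfrac12\|X_2\|^2 .
\]
The vectors $Yz_j$ range independently over $\F^{n-r}$. Eliminating them by Haynsworth's formula gives all the claims.
\end{proof}

\subsection{Cases where shifted interlacing holds}
The proof of \cite[Theorem 4]{KT} turns a skew-symmetric matrix into a symmetric one by changing signs. We apply the same idea on a subspace of codimension $d(r)$.

\begin{thm}\label{thm:upper}
Let $A,B\in\bS^n$ or $A,B\in\bK^n$, with $\min\{\rank(A),\rank(B)\}\le r$. Then the pair interlaces with shift $d(r)$.
\end{thm}
\begin{proof}
Since $d(\cdot)$ is nondecreasing, we may assume that $B=B_1\oplus0$ has rank $r$ and is as in Remark~\ref{rmk:normal}. Define
\begin{align*}
G&:=I_{\lceil r/2\rceil}\oplus(-I_{\lfloor r/2\rfloor}),&\mathcal W&:=\{W\in\bK^r:WG=-GW\}&&(\kappa=1),\\
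G&:=J\oplus\dots\oplus J,&\mathcal W&:=\{W\in\bK^r:WG=GW\}&&(\kappa=2).
\end{align*}
In the first case an element of $\mathcal W$ is given by one off-diagonal block. In the second, $\mathcal W$ is a copy of the skew-Hermitian matrices of order $r/2$. In both cases $\dim\mathcal W=\lfloor r^2/4\rfloor=\binom r2-d(r)$, the matrix $G$ is orthogonal and commutes with $B_1$, and $WG$ is symmetric for $W\in\mathcal W$.

For $W_1\in\mathcal W$, consider the map
\[
\begin{bmatrix}W_1&-Y^\top\\Y&W_2\end{bmatrix}\longmapsto
\begin{bmatrix}W_1G&(YG)^\top\\YG&\widehat W_2\end{bmatrix},
\]
where $\widehat W_2$ is the symmetric matrix with the same upper triangle as $W_2\in\bK^{n-r}$. It is a linear isometry from a subspace of $\bK^n$ of codimension $d:=d(r)$ into $\bS^n$. It multiplies the matrix of the first $r$ columns by $G$ on the right, so it preserves $q$.

Thus $2q|\bK^n$ and $2q|\bS^n$ have a common compression, with eigenvalues $\gamma_1\ge\dots\ge\gamma_{t-d}$. Cauchy's theorem gives $\beta_i\ge\gamma_i\ge\beta_{i+d}$ and $\lambda_i\ge\gamma_i\ge\lambda_{n+i+d}$, and \eqref{eq:shift} follows.
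\end{proof}

For symmetric pairs, the unshifted conclusion also holds under a hypothesis on $B$ that includes rank two and allows every rank.

\begin{proposition}\label{prop:zero}
Let $A,B\in\bS^n$. If the nonzero eigenvalues of $B$, counted with multiplicity, are equal with at most one exception, then the pair interlaces with shift $0$.
\end{proposition}
\begin{proof}
Let $\Delta(\tau)$ be the number of even eigenvalues above $\tau$ minus the number of odd ones above $\tau$. It suffices to show $0\le\Delta(\tau)\le n$ for all but finitely many $\tau$. Since $s-t=n$, replacing $A$ by $-A$ reduces this to $\tau>0$. After scaling $A$, we may assume that $\tau=1$ and that Lemma~\ref{lem:reduce} gives a regular reduced form. As $b_1=\dots=b_{r-1}$, this form is
\[
\Phi(X)=\tr(X^\top MX)+(Xv)^\top N(Xv),\qquad M,N\in\bS^r,\ v\in\R^r .
\]
We show that $\nu_+(\Phi|\bK^r)\le\nu_+(\Phi|\bS^r)$ for every regular form of this type. This gives $\Delta(1)\ge0$, and the same inequality for $-\Phi$ gives $\Delta(1)\le r$.

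After a small perturbation and an orthogonal change of basis, $N$ is invertible and $M=\Diag(\mu_1,\dots,\mu_r)$ with all $\mu_i+\mu_j\ne0$. Let the signs $+$ and $-$ refer to $\bS^r$ and $\bK^r$. Let $L_\pm$ multiply $X_{ij}$ by $(\mu_i+\mu_j)/2$, and let $Z_\pm X:=Xv$. The two restrictions of $\Phi$ are $\Phi_\pm=L_\pm+Z_\pm^*NZ_\pm$. With $G_\pm:=Z_\pm L_\pm^{-1}Z_\pm^*$, the two Schur complements of $\left[\begin{smallmatrix}L_\pm&Z_\pm^*\\Z_\pm&-N^{-1}\end{smallmatrix}\right]$ give
\begin{equation}\label{eq:two}
\nu_+(\Phi_\pm)+\nu_+(-N^{-1})=\nu_+(L_\pm)+\nu_+(-N^{-1}-G_\pm).
\end{equation}
Since $Z_\pm^*y=(yv^\top\pm vy^\top)/2$,
\[
y^\top(G_+-G_-)y=2\sum_{i,j}\frac{y_iv_i\,y_jv_j}{\mu_i+\mu_j}.
\]
If $y$ is supported on $\{i:\mu_i<0\}$, this equals $-2\int_0^\infty(\sum_iy_iv_ie^{\mu_ix})^2dx\le0$. Hence $\nu_+(G_+-G_-)\le\nu_+(M)$, and so
\[
\nu_+(-N^{-1}-G_-)\le\nu_+(-N^{-1}-G_+)+\nu_+(M).
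\]
As $\nu_+(L_+)=\nu_+(L_-)+\nu_+(M)$, the claim follows from \eqref{eq:two}.
\end{proof}

\subsection{Cases where smaller shifts fail}
We first construct a column form that is negative definite on $\bS^r$ and has $d(r)$ positive eigenvalues on $\bK^r$. We then realize it as a reduced form. The construction uses real versions of generalized Reed--Solomon codes and their classical duality \cite[Chapter 10]{MS}.

Put $\theta_j:=j$, $\sigma:=1$ if $\kappa=1$, and $\theta_j:=\ii j$, $\sigma:=-1$ if $\kappa=2$. Then $\bar\theta_j=\sigma\theta_j$, and $\Theta:=\{\theta_j,\bar\theta_j:1\le j\le h\}$ has $r$ elements. Fix nonzero weights $c_1,\dots,c_h\in\F$. For each real polynomial $f$ there is a unique $v_f\in\R^r$ with
\begin{equation}\label{eq:eval}
z_j^\top v_f=c_jf(\theta_j),\qquad z_j^*v_f=\bar c_jf(\bar\theta_j)\qquad(1\le j\le h).
\end{equation}
We extend $f\mapsto v_f$ linearly over $\F$, which preserves \eqref{eq:eval}. For $p\le r$, the subspace $\cP:=\{v_f:f\text{ real},\ \deg f<p\}$ has dimension $p$. We call it an \emph{evaluation space}. We write $\cP_\F$ for its $\F$-span, and $\bS(\cP)$, $\bK(\cP)$ for the spaces of matrices in $\bS^r$, $\bK^r$ whose columns lie in $\cP$.

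If all $c_j=1$, then $\cP^\perp$ is again an evaluation space. To see this, let $\omega(x):=\prod_{\theta\in\Theta}(x-\theta)$, and define $v'_g$ using the weights $1/\overline{\omega'(\theta_j)}$. For real $f,g$ with $\deg f<p$ and $\deg g<r-p$,
\[
v_f^\top v'_g=\re\sum_j(z_j^\top v_f)\overline{(z_j^\top v'_g)}=\frac1\kappa\sum_{\theta\in\Theta}\frac{f(\theta)g(\sigma\theta)}{\omega'(\theta)}=0,
\]
because by Lagrange's formula the last sum is the coefficient of $x^{r-1}$ in $f(x)g(\sigma x)$.

The next lemma rests on a parity: a nonzero symmetric polynomial in two variables vanishes to even order on the diagonal, and an antisymmetric one to odd order.

\begin{lemma}\label{lem:separate}
Let $\cP$ be an evaluation space of dimension $p$, where $1\le p\le(r+1)/2$. There are Hermitian operators $Q_1,\dots,Q_h$ on $\cP_\F$ such that $\sum_j(Xz_j)^*Q_j(Xz_j)$ is positive definite on $\bK(\cP)$ and negative definite on $\bS(\cP)$.
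\end{lemma}
\begin{proof}
Put $\Gamma(X):=\big((Xz_j)(Xz_j)^*\big)_{j=1}^h$. Consider the compact set of all $\Gamma(W)$ and $-\Gamma(U)$, where $W\in\bK(\cP)$ and $U\in\bS(\cP)$ have norm one. If its convex hull misses $0$, a strictly separating functional provides the $Q_j$. Otherwise there are finitely many $W_a\in\bK(\cP)$ and $U_b\in\bS(\cP)$, not all zero, with
\begin{equation}\label{eq:gram}
\sum_a\Gamma(W_a)=\sum_b\Gamma(U_b).
\end{equation}

Identify $v_fv_g^\top$ with $f(x)g(y)$, and extend linearly. The $W_a$ become antisymmetric real polynomials and the $U_b$ symmetric ones, of degree less than $p$ in each variable. Under this identification $Xz_j=c_jv_{X(\cdot,\theta_j)}$. So \eqref{eq:gram} says that
\[
\sum_aW_a(x,y)W_a(u,\sigma y)-\sum_bU_b(x,y)U_b(u,\sigma y)
\]
vanishes identically in $x,u$ when $y=\theta_j$. Its coefficients are real, so the same holds for every $y\in\Theta$. Its degree in $y$ is at most $2p-2<r$, so it is the zero polynomial. For $x,y$ on the line $\R\theta_1$ we have $\sigma y=\bar y$, and taking $u=\bar x$ gives
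\begin{equation}\label{eq:sos}
\sum_a|W_a(x,y)|^2=\sum_b|U_b(x,y)|^2\qquad(x,y\in\R\theta_1).
\end{equation}

Divide all the $W_a$ and $U_b$ by the highest power $(x-y)^k$ that divides them all. By continuity the quotients still satisfy \eqref{eq:sos}. The quotients on the left are antisymmetric if $k$ is even, and those on the right are antisymmetric if $k$ is odd. Hence one side vanishes for $x=y$, and so does the other. Every quotient is therefore divisible by $x-y$, contrary to the choice of $k$.
\end{proof}

In the skew-symmetric case we also need a variant of the principal pivot transform.

\begin{lemma}\label{lem:pivot}
Let $\kappa=2$, and let $\Phi$ be a regular column form with $\alpha:=z_j^*M_jz_j\ne0$ for some $j$. By changing $M_j$ alone, one obtains a regular column form for which $\nu_+(\Phi|\bS^r)$ and $\nu_+(\Phi|\bK^r)$ have both decreased by one if $\alpha>0$, and both increased by one if $\alpha<0$.
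\end{lemma}
\begin{proof}
Write $\xi=\xi_0z_j+\xi'$ with $z_j^*\xi'=0$. Completing the square gives $\xi^*M_j\xi=\alpha|\xi_0+\ell|^2+M'(\xi')$, where $\ell$ is complex linear in $\xi'$ and $M'$ is a Hermitian form. Replace $\alpha|\xi_0+\ell|^2$ by the Hermitian form $-\alpha|\xi_0+\ii\ell|^2+\alpha|\ell|^2$.

Let $\xi=Xz_j$, and write the $j$th diagonal block of $X$ as $aI+bJ$ plus a symmetric matrix of trace zero. Then $\xi_0=a+\ii b$, while $\xi'$ and the $Xz_i$ with $i\ne j$ do not depend on $a,b$. On $\bS^r$ the coordinate $a$ is free and $b=0$. On $\bK^r$ the coordinate $b$ is free and $a=0$. On these two spaces the replacement is, respectively,
\begin{align*}
\alpha(a+\re\ell)^2+\alpha(\im\ell)^2&\ \longmapsto\ -\alpha(a-\im\ell)^2+\alpha(\im\ell)^2,\\
\alpha(b+\im\ell)^2+\alpha(\re\ell)^2&\ \longmapsto\ -\alpha(b+\re\ell)^2+\alpha(\re\ell)^2 .
\end{align*}
In each case one independent square changes sign and the remaining form is unchanged.
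\end{proof}

\begin{proposition}\label{prop:extremal}
For every $r=\kappa h\ge3$ there is a regular column form $\Phi$ with $\nu_+(\Phi|\bS^r)=0$ and $\nu_+(\Phi|\bK^r)=d(r)$.
\end{proposition}
\begin{proof}
Let $p:=\lceil r/2\rceil$ and $m:=\lfloor r/2\rfloor$, so that $\binom p2+\binom m2=d(r)$. Let $\cP$ be the evaluation space of dimension $p$ with unit weights, and let $\cN:=\cP^\perp$. Lemma~\ref{lem:separate} applies to both spaces. Let $\Phi_1$ be the column form that it gives for $\cP$, with the operators extended by zero. Let $Q_1,\dots,Q_h$ be the operators that it gives for $\cN$. Below, $v_f$ is formed with the weights of $\cN$, and we identify Hermitian operators with their forms.

\emph{Step 1: making $\nu_+(Q_j)$ small.} On $\cN_\F$ define
\[
\Omega_j(\xi):=\sum_{i<j}\|\xi_{[i]}\|^2+|z_j^\top\xi|^2,\qquad\rho_j:=\kappa(j-1)+1 .
\]
By \eqref{eq:eval}, $\Omega_j(v_f)=0$ exactly when $f$ vanishes at $\theta_j$ and at $\theta_i,\bar\theta_i$ for all $i<j$. These are $\rho_j$ distinct points. Set
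\[
V_j:=\begin{cases}\{v_f:\deg f<2j,\ f(\bar\theta_j)=0\}&\text{if $\kappa=2$ and $2j\le m$},\\
\{v_f:\deg f<\min\{m,\rho_j\}\}&\text{otherwise}.\end{cases}
\]
Then $V_j\subseteq\cN_\F$ has dimension $\min\{m,\rho_j\}$ over $\F$, and $\Omega_j$ is positive definite on it. In the first case $V_j$ is also orthogonal to $z_j$.

For $j=h,h-1,\dots,1$, in this order, subtract $\mu_j\Omega_j$ from $Q_j$ and add $\mu_j\|\xi_{[j]}\|^2$ to every $Q_i$ with $i<j$. Choose $\mu_j>0$ so large that $Q_j$ becomes negative definite on $V_j$. Later steps do not alter $Q_j$. By \eqref{eq:blocks}, on symmetric and skew-symmetric $X$, step $j$ changes $\sum_i(Xz_i)^*Q_i(Xz_i)$ by $-\mu_j|z_j^\top Xz_j|^2$. This is zero on $\bK(\cN)$ and nonpositive on $\bS(\cN)$, so the conclusion of Lemma~\ref{lem:separate} is preserved. A final small perturbation makes every $Q_j$ invertible and keeps all these definiteness properties. We now have
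\begin{equation}\label{eq:Qj}
\nu_+(Q_j)\le\max\{m-\rho_j,0\}.
\end{equation}

\emph{Step 2: inverting.} Let $\cZ$ be the space of real $r$-by-$r$ matrices with columns in $\cN$. Through $X\mapsto(Xz_j)_j$, the sum $Q:=Q_1\oplus\dots\oplus Q_h$ is an invertible self-adjoint operator on $\cZ$, with $\nu_+(Q)=\kappa\sum_j\nu_+(Q_j)$. Let $\Pi$ be the orthogonal projector onto $\cN$. Then
\[
\Phi_0(X):=\langle\Pi X,Q^{-1}(\Pi X)\rangle
\]
is the column form with matrices $\Pi Q_j^{-1}\Pi$.

For $Y\in\cZ$ we have $\langle\Pi X,Y\rangle=\langle X,Y\rangle$. Hence $X\mapsto\Pi X$ maps $\bS^r$ onto the orthogonal complement of $\bK(\cN)$ in $\cZ$, with kernel $\bS(\cP)$. It maps $\bK^r$ onto the orthogonal complement of $\bS(\cN)$, with kernel $\bK(\cP)$. Since $Q$ is positive definite on $\bK(\cN)$ and negative definite on $\bS(\cN)$, (F2) gives
\[
\nu_+(\Phi_0|\bS^r)=\nu_+(Q)-\tbinom m2=:e,\qquad\nu_+(\Phi_0|\bK^r)=\nu_+(Q),
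\]
and shows that the two radicals are $\bS(\cP)$ and $\bK(\cP)$. By (F1), for small $\varepsilon>0$ the column form $\Phi:=\Phi_0+\varepsilon\Phi_1$ is regular, and
\[
\nu_+(\Phi|\bS^r)=e,\qquad\nu_+(\Phi|\bK^r)=e+\tbinom m2+\tbinom p2=e+d(r).
\]
If $\kappa=1$, then \eqref{eq:Qj} gives $\nu_+(Q)\le\binom m2$. So $e=0$, and we are done.

\emph{Step 3: removing $e$ when $\kappa=2$.} Call an index $j\le m/2$ \emph{tight} if equality holds in \eqref{eq:Qj}. Since
\[
2\sum_{j\le m/2}(m-2j+1)=\tbinom m2+\lfloor m/2\rfloor,
\]
the number $e$ is at most $\lfloor m/2\rfloor$ minus twice the number of indices $j\le m/2$ that are not tight. In particular, at least $e$ indices are tight.

For tight $j$, the space $V_j$ is a maximal negative definite subspace for $Q_j$. So $Q_j$ is positive definite on the $Q_j$-orthogonal complement of $V_j$. The vector $y:=Q_j^{-1}\Pi z_j$ lies in this complement, as $z_j\perp V_j$. It is nonzero by \eqref{eq:eval} with $f=1$. Thus $z_j^*\Pi Q_j^{-1}\Pi z_j=y^*Q_jy>0$. For small $\varepsilon$, the matrices of $\Phi$ therefore satisfy $z_j^*M_jz_j>0$ at every tight index. Applying Lemma~\ref{lem:pivot} at $e$ tight indices completes the proof.
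\end{proof}

It remains to realize $\Phi$. Representing rational matrix functions as Schur complements is classical. Here we also need $k_0=0$, and \eqref{eq:blocks} provides the freedom to achieve it.

\begin{lemma}\label{lem:realize}
For every column form $\Phi$ on $\R^{r\times r}$ there is a pair of order $r(r+1)$, as in Remark~\ref{rmk:normal} and with distinct positive $b_j$, such that every $I-b_jH_{22}$ is positive definite and the reduced form agrees on $\bS^r\cup\bK^r$ with a positive multiple of $\Phi$. Moreover, $\rank(A)\ge r$.
\end{lemma}
\begin{proof}
Fix distinct $\alpha_1,\dots,\alpha_h\in(0,\frac12)$ and put $g_l(b):=b^2/(1-(\alpha_lb)^\kappa)$. Let $b_1,\dots,b_h\in[1,2]$ be distinct. With $y=b^\kappa$, partial fractions give
\[
\sum_l\eta_lg_l(b)=\frac{b^2\,\pi(y)}{\prod_l(1-\alpha_l^\kappa y)},
\]
where $\eta\mapsto\pi$ is a fixed linear bijection from $\R^h$ onto the polynomials of degree less than $h$. Hence the matrix $[g_l(b_j)]$ is invertible. Let $\eta$ solve $\sum_l\eta_lg_l(b_j)=1$ for all $j$. Then $\pi$ interpolates the fixed smooth function $y^{-2/\kappa}\prod_l(1-\alpha_l^\kappa y)$ at $h$ points of $[1,4]$. By Newton's formula and the mean value theorem for divided differences, $\eta$ is bounded independently of the $b_j$.

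Let $g:=\gamma\sum_lg_l$, where $\gamma>0$ is chosen so that $g(1)=\frac12$. Put $D:=\bigoplus_jg(b_j)I_\kappa$. Now fix the $b_j$ so close to $1$ that all the matrices
\[
R_l^0:=\gamma I+\eta_l(\tfrac12I-D)
\]
are positive definite. Note that $\sum_lg_l(b_j)R_l^0-\frac12I=g(b_j)I-D$.

Let $M_j$ be the matrices of $\Phi$, and take real and imaginary parts entrywise. Choose $S_l\in\bS^r$ and $K_l\in\bK^r$ with
\[
\sum_lg_l(b_j)S_l=\re M_j,\qquad\sum_l\alpha_lb_jg_l(b_j)K_l=\im M_j\qquad(1\le j\le h).
\]
For small $\varepsilon>0$, every $R_l:=R_l^0+\varepsilon(S_l+\ii K_l)$ is positive definite. It is real if $\kappa=1$. Define $A$ by $A_{11}:=0$, $A_{12}:=[C_1\ \cdots\ C_h]$, $A_{21}:=\sigma A_{12}^\top$, and
\begin{align*}
C_l&:=R_l^{1/2},&A_{22}&:=\textstyle\bigoplus_l\alpha_lI_r&&(\kappa=1),\\
C_l&:=\big[\re R_l^{1/2}\ \ \im R_l^{1/2}\big],&A_{22}&:=\textstyle\bigoplus_l\alpha_l(J\otimes I_r)&&(\kappa=2).
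\end{align*}
The order of $A$ is $r+\kappa hr=r(r+1)$, and $A_{12}$ has rank $r$. The eigenvalues of $H_{22}$ are among the $\pm\alpha_l$, so $I-b_jH_{22}$ is positive definite.

For $\kappa=2$, the $l$th block of $(I-bH_{22})^{-1}$ is $(I-\ii\alpha_lb\,J\otimes I_r)/(1-\alpha_l^2b^2)$, and we have $C_lC_l^\top=\re R_l$ and $C_l(J\otimes I_r)C_l^\top=-\im R_l$. In both cases, therefore, the right side of \eqref{eq:reduced} equals
\[
-\tfrac12I+\sum_lg_l(b_j)\big(\re R_l+\ii\alpha_lb_j\im R_l\big)=g(b_j)I-D+\varepsilon M_j .
\]
The matrices $g(b_j)I-D$ contribute $\sum_{i,j}(g(b_j)-g(b_i))\|(Xz_j)_{[i]}\|^2$ to the reduced form. By \eqref{eq:blocks}, this sum vanishes on $\bS^r\cup\bK^r$.
\end{proof}

We can now show that the shift in Theorem~\ref{thm:upper} cannot be lowered, even at a single prescribed index.

\begin{thm}\label{thm:sharp}
Let $r\ge3$, $i\ge1$ and $n\ge r(r+1)+i-1$. There are $A,B\in\bS^n$ with $\min\{\rank(A),\rank(B)\}=r$ and
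\[
\beta_{i+d(r)-1}>\lambda_i .
\]
If $r$ is even, there is also such a pair in $\bK^n$. In particular, $d(r)$ odd eigenvalues can exceed every even eigenvalue.
\end{thm}
\begin{proof}
Take $\Phi$ from Proposition~\ref{prop:extremal}. If $\kappa=2$ and $i$ is even, apply Lemma~\ref{lem:pivot} once, with $j=1$. This raises both positive counts by one, because $z_1^*M_1z_1=\Phi(I_2\oplus0)<0$. Realize the resulting form by Lemma~\ref{lem:realize}.

Choose $a>0$ so that $ab_j>1$ for the largest $b_j$ and $ab_j<1$ for the others. Append to $A$, as direct summands, $\lfloor(i-1)/\kappa\rfloor$ copies of $[a]$ if $\kappa=1$, or of $aJ$ if $\kappa=2$. Then pad $A$ and $B$ with zeros to order $n$. The reduced form is unchanged, and now $k_0=\kappa\lfloor(i-1)/\kappa\rfloor$. By Lemma~\ref{lem:reduce}, exactly $i-1$ even eigenvalues and $i-1+d(r)$ odd eigenvalues exceed $1$.
\end{proof}

Replacing $A$ by $-A$ shows that the second family of inequalities in \eqref{eq:shift} is optimal as well.

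In these examples the shift is smaller than $n$. Since $s-t=n$, one might expect a shift of order $n$ to suffice for all pairs. This fails even for positive definite pairs.

\begin{thm}\label{thm:pd}
There is an absolute constant $c>0$ such that, for every $n\ge440$, some positive definite $A,B\in\bS^n$ interlace with no shift smaller than $cn^2/\log n$.
\end{thm}
\begin{proof}
For a form $\Psi$ on $\R^{k\times k}$ put $\delta(\Psi):=\nu_+(\Psi|\bK^k)-\nu_+(\Psi|\bS^k)$. Let $L$ be the largest odd integer with $220\cdot2^L\le n$, and let $m:=2^L$. Then $m>n/880$.

\emph{Step 1: a sum of nine Kronecker products.} Index the basis of $\R^m$ by binary words of length $L$, and that of $\R^m\otimes\R^m$ by words of length $2L$. Let $U$ rotate the long words by one place. Then $U^L=T$ and
\[
U=\sum_{a,b\in\{0,1\}}V_{ab}\otimes V_{ba},
\]
where $V_{ab}$ sends the word $aw$ to $wb$ and annihilates words that do not begin with $a$. For small $\eta>0$, the matrix $F:=-(U+U^\top)-(2-\eta)I$ is invertible and its positive eigenspace is $\ker(U+I)$. Since $L$ is odd, $T=-I$ on this space. Its dimension is the number of orbits of even length. Only $m$ words lie in orbits of odd length, so this dimension is at least $(m^2-m)/(2L)$.

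Let $S_{ab}$ and $K_{ab}$ be the symmetric and skew-symmetric parts of $V_{ab}$. Then $F=F_1+F_2$, where
\[
F_1:=-2\sum S_{ab}\otimes S_{ba}-(2-\eta)I\otimes I,\qquad F_2:=-2\sum K_{ab}\otimes K_{ba}.
\]
Both commute with $T$. Regard $\widehat F:=F_1\otimes I_4-F_2\otimes J\otimes J$ as an operator on $(\R^m\otimes\R^2)^{\otimes2}$ by reordering the factors. Since $K_{ab}\otimes J$ is symmetric, $\widehat F$ is a sum of nine Kronecker products of symmetric matrices of order $2m$.

In $\R^2\otimes\R^2$, the matrix $J\otimes J$ has eigenvalue $-1$ on two independent symmetric vectors, and eigenvalue $1$ on one symmetric and one skew-symmetric vector. So the even part of $\widehat F$ consists of two copies of the even part of $F$ and one copy of the whole of $F_1-F_2$. Its odd part consists of two copies of the odd part of $F$ and one copy of $F_1-F_2$. Choose $\eta$ so that $F_1-F_2$ is also invertible. Then $\widehat F$ defines a regular form
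\[
\Psi(X)=\sum_{l=1}^9\tr(X^\top A_lXB_l),\qquad A_l,B_l\in\bS^{2m},\qquad\delta(\Psi)\ge\frac{m^2-m}{L}.
\]

\emph{Step 2: a column form.} For small $\zeta>0$, the matrices $E_l:=\frac1{10}I+\zeta B_l$ $(l\le9)$ and $E_{10}:=I-\sum_{l\le9}E_l$ are positive definite. Their span contains every $B_l$, so $\Psi(X)=\sum_{l=1}^{10}\tr(X^\top N_lXE_l)$ with $N_l\in\bS^{2m}$.

We now use Naimark's dilation. Let $r:=20m$, and let $V\in\R^{r\times2m}$ be obtained by stacking the $E_l^{1/2}$. Let $\Pi_l$ project onto the $l$th group of $2m$ coordinates. Then $V^\top V=I$ and $V^\top\Pi_lV=E_l$. Put
\[
\Phi(X):=\sum_{l=1}^{10}\tr(X^\top M^{(l)}X\Pi_l),\qquad M^{(l)}:=\varepsilon VN_lV^\top-(I-VV^\top).
\]
This is a column form with $\kappa=1$ that uses $M^{(l)}$ for each column of the $l$th group. At $\varepsilon=0$ it is negative semidefinite, with radicals $V\bS^{2m}V^\top$ on $\bS^r$ and $V\bK^{2m}V^\top$ on $\bK^r$. Also, $\Phi(VYV^\top)=\varepsilon\Psi(Y)$. By (F1) we can fix $\varepsilon>0$ so that $\Phi$ is regular and $\delta(\Phi)=\delta(\Psi)$.

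\emph{Step 3: a positive definite pair.} Choose $a>0$ so that each $R_l:=aI-(M^{(l)}+\frac12I)/l$ is positive definite. Let $B:=(\sum_ll\,\Pi_l)\oplus0$. For $\tau>0$ define $A\in\bS^n$ by
\[
A_{11}:=aI,\qquad A_{12}:=\sqrt\tau\,\big[R_1^{1/2}\ \cdots\ R_{10}^{1/2}\ \ 0\big],
\]
\[
A_{22}:=\bigoplus_{k=1}^{10}\big(\tfrac1k+\tau\big)I_r\oplus\tfrac1{20}I_{n-11r}.
\]
As $\tau\to0$, the matrix $A$ tends to a positive definite matrix. For the $l$th group, \eqref{eq:reduced} becomes
\[
laI-\tfrac12I+\sum_{k=1}^{10}\frac{l^2\tau}{1-l/k-l\tau}R_k\ \longrightarrow\ laI-\tfrac12I-lR_l=M^{(l)}.
\]
Fix a small $\tau$. Then $A$ is positive definite. By Lemma~\ref{lem:reduce}, $1$ is in neither spectrum, and the odd eigenvalues above $1$ outnumber the even ones by $\delta(\Psi)$. This persists when a small positive multiple of $I$ is added to $B$. Every valid shift for the resulting pair is at least $\delta(\Psi)\ge m^2/(2L)\ge n^2/(2\cdot880^2\log_2n)$.
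\end{proof}

\section{Conclusion}
For symmetric and for skew-symmetric pairs in which one matrix has rank $r$, the even and odd spectra of the Jordan-Kronecker product interlace with shift $\lfloor(r-1)^2/4\rfloor$, and no smaller shift works in all dimensions. The rank-two theorem of \cite{KT} covers exactly the ranks at which this number is zero.

Two questions remain open. We do not know the least order $n$ at which the shift $d(r)$ is needed. Our construction gives $r(r+1)$, whereas $n=4$ suffices for $r=3$ by \cite{KT}. Also, for symmetric pairs of order $n$ and unrestricted rank, Theorems~\ref{thm:upper} and \ref{thm:pd} show that the optimal shift is $n^{2-o(1)}$, but a factor of order $\log n$ separates the two bounds.

\end{document}
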